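\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\title{Well-Posed Decentralized H-Infinity Model Matching\\
Has a Differentially Algebraic Solution for Two Agents,\\
but Not Always for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study well-posed H-Infinity model matching problems with rational
data and a block diagonal matching model, one block per agent.
Such problems need not have a rational solution. We prove that, with two
agents, some optimal model always satisfies algebraic differential
equations in the frequency variable. The order of the equations is
bounded in terms of the block sizes alone, and their degree in terms of
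the dimensions and orders of the data. The reason is that the
optimality conditions form an integrable system. For three scalar
agents we give an explicit problem whose unique optimal model is
continuous and satisfies no algebraic differential equation.
\end{abstract}

\subsection*{Notation and terminology}
The open unit disc and the unit circle are $\mathbb D$ and $\mathbb T$,
and $j$ is the imaginary unit. The conjugate transpose of a matrix $X$
is $X^*$. For a matrix function we put $X^*(w)=X(1/\bar w)^*$, so that
the two meanings agree on $\mathbb T$. A function is {\sl real
symmetric} if $X(\bar w)=\overline{X(w)}$. As in \cite{Meg},
$\mathbf H^\infty$ consists of the bounded real symmetric analytic
functions on $\mathbb D$, $\mathbf A$ of those among them which are
continuous up to $\mathbb T$, and $\mathbf{RA}$ of the rational
elements of $\mathbf A$. Subscripts give matrix dimensions, and
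$\|X\|_\infty$ is the supremum of the largest singular value of $X(w)$.

Let $K=\mathbb C(w)$. For a matrix function $Q$ meromorphic in
$\mathbb D$, let $\delta(Q)$ be the transcendence degree over $K$ of the
field generated by the entries of $Q$ and all their derivatives.
We call $Q$ {\sl differentially algebraic} if $\delta(Q)<\infty$.
For a scalar function $q$, the inequality $\delta(q)\le r$ holds exactly
when
\begin{equation}\label{ade}
 P\left(w,q(w),q'(w),\dots,q^{(r)}(w)\right)\equiv0
\end{equation}
for some non-zero polynomial $P$. A function which satisfies no such
equation is {\sl hypertranscendental}.

\section{Introduction}
Let $\mathcal D$ be the space of block diagonal $m$-by-$k$ matrices
with $s$ non-empty blocks of prescribed sizes. The
{\sl decentralized model matching problem with $s$ agents} is
\begin{equation}\label{mm}
\gamma_*=\min\left\{\|L_0+L_1QL_2\|_\infty:~
Q\in\mathbf H^\infty_{m\times k},~Q(w)\in\mathcal D\right\},
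\end{equation}
where $L_0\in\mathbf{RA}_{p\times d}$, $L_1\in\mathbf{RA}_{p\times m}$
and $L_2\in\mathbf{RA}_{k\times d}$. We assume throughout that the
problem is {\sl well posed}:
\begin{equation}\label{wp}
L_1^*L_1>0,\qquad L_2L_2^*>0\qquad\text{on }\mathbb T.
\end{equation}
Problems of this kind arise from decentralized feedback design under
quadratic invariance \cite{RL}.

For $s=1$ there is a rational optimal $Q$, so the solution can be
written down with finitely many numbers. For block triangular
structures, Scherer \cite{Sch} obtained finite-dimensional synthesis
conditions with a bound on the controller order, and Lessard \cite{Les}
gave a state space solution of the two-player minimum entropy problem.
Diagonal structures behave differently. Stoustrup and Niemann \cite{SN}
showed that near-optimal decentralized controllers may need unbounded
order. Megretski \cite{Meg}, answering a question of Lall, gave
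instances of (\ref{mm}) with two scalar agents and no rational
solution. This leaves open whether optimal decentralized models have a
finite description of some other kind.

The examples of \cite{Meg} suggest a candidate. Their solutions are
built from the conformal map of the disc onto a lens,
$f(w)=\tan\alpha\cdot\tan\left(\frac{2\alpha}{\pi}\arctan w\right)$,
which solves a Riccati equation in the {\sl frequency} variable:
\[
(1+w^2)f'=\frac{2\alpha}{\pi}\left(\tan\alpha+f^2\cot\alpha\right).
\]
Those examples have a symmetry which reduces them to one scalar
unknown, and the resulting constraint set does not vary with frequency.
A general problem has neither feature. We show that a differential
equation nevertheless exists for every well-posed problem with two
agents, whatever the block sizes and the order of the data, and that
this fails for three agents. The outcome is a classification of
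block diagonal structures:
\begin{center}
\begin{tabular}{ll}
$s=1$: & some optimal model is rational;\\
$s=2$: & some optimal model is differentially algebraic,\\
       & but there may be no rational one;\\
$s\ge3$: & there may be no differentially algebraic optimal model.
\end{tabular}
\end{center}

For two agents, we show that the optimality conditions of the minimum
entropy problem have a Lax form. Its spectral curve depends rationally
on $w$, and on the generalized Jacobian of that curve the nonlinear
boundary condition becomes an additive jump across $\mathbb T$.
The Lax form is a refactorization in the style of Moser and Veselov
\cite{MV}. The closest precedent known to us is Webster's
proof that reflection in a real ellipsoid in complex space is
integrable \cite{Web}. We use the classical correspondence between
determinantal representations and line bundles \cite{Bea}, and the
differential homomorphisms of Manin \cite{Man} in the form given by
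Buium \cite{Bui}. The example with three agents uses the averaging
argument of \cite{Meg} and Theodorsen's equation \cite{Gai}. Its last
step is a direct proof of a special case of Cassidy's theorem on
differential subgroups of $SL_2$ \cite{Cas}.

\section{Main Results}
We begin with a normal form for two agents. Fix integers $\ell\ge1$ and
$\nu\ge0$, and put
\[
h=2\ell,\qquad E=\diag(I_\ell,-I_\ell),\qquad J=\diag(E,E).
\]
In Lemmas~\ref{central}--\ref{jac}, $\mathcal D$ is the space of
$h$-by-$h$ matrices commuting with $E$, and functions need not be real
symmetric. Let $H$ be a Hermitian $2h$-by-$2h$ trigonometric polynomial
of degree at most $\nu$, with $h$-by-$h$ blocks $H_{11},\dots,H_{22}$.
For a $\mathcal D$-valued function $Q$ define
\[
V=\begin{bmatrix}Q\\ I\end{bmatrix},\quad M=V^*HV,\quad
Y=M^{-1}(Q^*H_{11}+H_{21}),\quad Y_0=\frac{Y+EYE}{2}.
\]
Call $Q$ {\sl feasible} if $M>0$ on $\mathbb T$. Let $\mathcal H$ be the
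set of those $H$ for which $H_{11}<0$ on $\mathbb T$ and some polynomial
$Q$ is feasible. It is an open subset of a finite-dimensional real
vector space.

\begin{lem}\label{central}
For each $H\in\mathcal H$ there is exactly one feasible $Q=Q_H$ such
that $Q$ and $Y_0$ are analytic in a neighborhood of
$\mathbb D\cup\mathbb T$ and $Y_0(0)=0$. The map $H\mapsto Q_H$ is real
analytic with respect to the norm $\|\cdot\|_\infty$.
\end{lem}

The function $Q_H$ maximizes $\int_{\mathbb T}\log\det M$, so it is the
structured version of the minimum entropy solution \cite{MG}.
Every $H\in\mathcal H$ is invertible on $\mathbb T$, because it has a
positive and a negative subspace of dimension $h$. For $Q=Q_H$ put
\[
N=V\begin{bmatrix}Y_0& I-Y_0Q\end{bmatrix},\qquad G=H^{-1}JHJ,
\]
\begin{equation}\label{curve}
F(u,v)=\det\left(G-u(I-N)-vN\right).
\end{equation}
Since $N$ is an idempotent of rank $h$, the equation $F=0$ defines a
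curve $\mathcal C$ of bidegree $(h,h)$ in $\mathbb P^1\times\mathbb P^1$.

\begin{lem}\label{lax}
For every $H\in\mathcal H$, the coefficients of $F$ are rational
functions of $w$. For all $H$ in a non-empty open set
$\mathcal H_0\subset\mathcal H$, the curve $\mathcal C$ is smooth
over $K$.
\end{lem}

\begin{lem}\label{jac}
If $\mathcal C$ is smooth over $K$, then
$\delta(Q_H)\le8\ell^2+8\ell+1$.
\end{lem}

Our main theorem removes the smoothness assumption and reaches the
optimal level.

\begin{thm}\label{two}
Let $s=2$, assume (\ref{wp}), and suppose that each block has at most
$\ell$ rows and at most $\ell$ columns. Put $r=8\ell^2+8\ell+1$.
Then (\ref{mm}) has an optimal solution $Q_*$ with the following
properties.
\begin{itemize}
\item[(a)] $\delta(Q_*)\le r$.
\item[(b)] Every entry of $Q_*$ satisfies (\ref{ade}) with a non-zero
real polynomial $P$ of total degree at most $D$, where $D$ depends only
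on the dimensions and orders of $L_0,L_1,L_2$.
\item[(c)] There are functions $x=(x_1,\dots,x_{r+1})$ meromorphic in
$\mathbb D$, and rational maps $\mathsf f,\mathsf g$, such that
\[
\frac{dx}{dw}=\mathsf f(w,x),\qquad Q_*=\mathsf g(w,x).
\]
\end{itemize}
For every $\gamma>\gamma_*$, properties (a)--(c) also hold, with the
same $r$ and $D$, for a block diagonal $Q_\gamma\in\mathbf A_{m\times k}$
which is analytic across $\mathbb T$ and has cost less than $\gamma$.
\end{thm}

Thus the optimal model has a finite-dimensional nonlinear realization
in the frequency variable, of a dimension which does not grow with the
order of the plant. In the examples of \cite{Meg}, rational models need
unbounded order as their cost tends to $\gamma_*$, while the bounds
above are uniform in $\gamma$.

Theorem~\ref{two} concerns one optimal solution. When the optimum is not
unique, it says nothing about the others. It is also an existence
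statement: the proof does not give a numerical value of $D$ or an
algorithm for finding $P$.

\begin{thm}\label{three}
Let $\mathcal D$ be the space of diagonal $3$-by-$3$ matrices, and let
\[
L_0(w)=\begin{bmatrix}5w&2+w&0\\0&5w&2+w\\2+w&0&5w\end{bmatrix},\qquad
L_1(w)=w^2I_3,\qquad L_2(w)=I_3.
\]
Then (\ref{mm}) has a unique optimal solution. It equals $q_*I_3$,
where $q_*\in\mathbf A$ is hypertranscendental.
\end{thm}

\begin{cor}\label{class}
Fix the block sizes of $\mathcal D$. All well-posed problems (\ref{mm})
have a rational optimal solution if and only if $s=1$. They all have a
differentially algebraic optimal solution if and only if $s\le2$.
\end{cor}

The result also covers the matrix two-disc problem.

\begin{cor}\label{multi}
Let $(L_0^i,L_1^i,L_2^i)$, $i=1,2$, be rational stable triples
satisfying (\ref{wp}). The minimum of
$\max_i\|L_0^i+L_1^iQL_2^i\|_\infty$ over all
$Q\in\mathbf H^\infty_{m\times k}$ is attained at some $Q$ with
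$\delta(Q)\le8\ell^2+8\ell+1$, where $\ell=\max\{m,k\}$.
\end{cor}

\section{Appendix}
This section proves the statements above, in order.

\subsection{Proof of Lemma~\ref{central}}
Put $A=-H_{11}^{-1}$, $C=AH_{12}$, $B=H_{22}+H_{21}AH_{12}$, and
\[
\Phi_0=\begin{bmatrix}A&-C\\-C^*&B\end{bmatrix},\qquad
\hat X=\begin{bmatrix}0&X\\X^*&0\end{bmatrix},\qquad
\Phi=\Phi_0+\hat Q.
\]
The Schur complement of $A$ in $\Phi$ is $M$. Hence $Q$ is feasible
exactly when $\Phi>0$, and the lower left block of $W=\Phi^{-1}$ is $Y$.

Write $w=e^{j\theta}$. Dots denote derivatives in $\theta$, integrals
are taken with respect to $d\theta/2\pi$, and $\|\cdot\|_2$ is the norm
of the inner product $\langle X_1,X\rangle=\mathrm{Re}\int\tr(X_1^*X)$.
Let $\mathcal X$ be the Sobolev space of $\mathcal D$-valued analytic
functions with $\|X\|_2+\|\dot X\|_2<\infty$, and let $\mathcal X_i$
consist of its polynomials of degree at most $i$. The condition
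\begin{equation}\label{stat}
\int\tr(W\hat X)=0,
\end{equation}
imposed for all $X\in\mathcal X$, says that the Fourier coefficients of
$Y_0$ with non-positive index vanish. It is the stationarity condition
for the strictly concave functional $\int\log\det\Phi$, so at most one
feasible $Q\in\mathcal X$ satisfies it.

\paragraph{Step 1.}
Fix a feasible polynomial $Q^\circ$, with corresponding matrix
$\Phi^\circ$, and let $i\ge\deg Q^\circ$. The functional is upper
semicontinuous on the compact set $\{Q\in\mathcal X_i:\Phi\ge0\}$, and
attains a finite maximum at some $Q$. Suppose that $\Phi$ is singular
somewhere on $\mathbb T$. Its least eigenvalue is Lipschitz in $\theta$,
so $\int\tr W=\infty$. By monotone convergence, the derivative of the
functional in the direction $Q^\circ-Q$ is then
$\int\tr(W\Phi^\circ)-2h=+\infty$, which is impossible. Hence $Q$ is
feasible, and (\ref{stat}) holds for all $X\in\mathcal X_i$.

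\paragraph{Step 2.}
We bound this maximizer independently of $i$. Taking $X=Q^\circ-Q$ in
(\ref{stat}) gives $\int\tr(W\Phi^\circ)=2h$, so $\int\tr W$ is bounded.
Taking $X=\ddot Q$ and integrating by parts gives
\[
\int\tr(W\dot\Phi W\dot\Phi)=\int\tr(W\ddot\Phi)=\int\tr(W\ddot\Phi_0).
\]
Therefore $W^{1/2}\dot\Phi W^{1/2}$ is bounded in $L^2$. The norm of
this matrix dominates $|\frac{d}{d\theta}\log\tr W|$, so $W$ is
uniformly bounded. The matrix $\Phi$ is also uniformly bounded, being
positive with fixed diagonal blocks. It follows that the maximizers are
bounded in $\mathcal X$. A subsequence converges uniformly to a feasible
$Q_H\in\mathcal X$ which satisfies (\ref{stat}) for all $X\in\mathcal X$.

\paragraph{Step 3.}
Let $\mathsf P$ retain the block diagonal part and the non-negative
Fourier coefficients. Condition (\ref{stat}) reads $\mathsf PW_{12}=0$.
Its left side is a real analytic function of
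$(H,Q)\in\mathcal H\times\mathcal X$ near $(H,Q_H)$, with values in
$\mathcal X$, because the Sobolev space on $\mathbb T$ is a Banach
algebra. Its derivative in $Q$ is $-\mathcal T$, where
\[
\langle X_1,\mathcal TX\rangle=\frac12\int\tr(\hat X_1W\hat XW).
\]
This form is coercive in $L^2$, so $\mathcal T$ is injective. Given
$U\in\mathcal X$, let $X\in\mathcal X_i$ solve
$\langle X_1,\mathcal TX-U\rangle=0$ for all $X_1\in\mathcal X_i$.
The choices $X_1=X$ and $X_1=-\ddot X$ give
\[
\|X\|_2\le c\|U\|_2,\qquad
\|\dot X\|_2\le c\left(\|\dot U\|_2+\|\dot W\|_2\|X\|_\infty\right),
\]
with $c$ independent of $i$. Since
$\|X\|_\infty\le\epsilon\|\dot X\|_2+c_\epsilon\|X\|_2$ for every
$\epsilon>0$, these solutions are bounded in $\mathcal X$, and a weak
limit solves $\mathcal TX=U$. By the analytic implicit function theorem,
$H\mapsto Q_H\in\mathcal X$ is real analytic.

Finally, $H_\theta(w)=H(e^{j\theta}w)$ is an analytic curve in
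$\mathcal H$, and $Q_H(e^{j\theta})=Q_{H_\theta}(1)$ by uniqueness.
Thus $Q_H$ and $Y_0$ are real analytic on $\mathbb T$. As they have no
negative Fourier coefficients, they are analytic near
$\mathbb D\cup\mathbb T$.

\subsection{Proof of Lemma~\ref{lax}}
Let $\mathcal M$ be the field of germs of meromorphic functions along
$\mathbb T$. Let $\mathcal M_+$ and $\mathcal M_-$ be the subfields of
germs which extend meromorphically to $\{|w|\le1\}$ and to
$\{|w|\ge1\}\cup\{\infty\}$, respectively. Then
\begin{equation}\label{liou}
\mathcal M_+\cap\mathcal M_-=K.
\end{equation}

\paragraph{Step 1.}
The operation $X^\dagger=H^{-1}X^*H$ reverses products, and
$G=J^\dagger J$. Define the rank $h$ idempotents
\[
\Pi=VM^{-1}V^*H=V\begin{bmatrix}Y&I-YQ\end{bmatrix},\qquad
\Pi_1=J\Pi J,\qquad \Pi_2=J^\dagger\Pi J^\dagger.
\]
We have $\Pi^\dagger=\Pi$ and $\Pi_1^\dagger=\Pi_2$. The structure of
$Q$ enters through the identity $JV=VE$. It shows that $\Pi$ and $\Pi_1$
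have the same range, and that their average is $N$. Applying $\dagger$
as well, we obtain
\[
\Pi\Pi_1=\Pi_1,\qquad \Pi_2\Pi=\Pi_2,\qquad
2N=\Pi+\Pi_1,\qquad 2N^\dagger=\Pi+\Pi_2.
\]
Consequently, for an indeterminate $t$,
\[
\left(I+\tfrac t2(I+\Pi_2)\right)(I+tN)=
(I+tN^\dagger)\left(I+\tfrac t2(I+\Pi_1)\right).
\]
Indeed, on both sides the coefficient of $t$ is
$(I+\Pi+\Pi_1+\Pi_2)/2$, and the coefficient of $t^2$ is
$(\Pi+\Pi_1+\Pi_2+\Pi_2\Pi_1)/4$.

Multiply this identity by $J^\dagger$ on the left and by $J$ on the
right. Since $J$ commutes with $N$, the result is
\[
SG(I+tN)=G(I+t\tilde N)S,\qquad\text{where}\quad
S=I+\tfrac t2(I+\Pi),\quad \tilde N=JN^\dagger J.
\]
For an idempotent $X$ put $\Delta_X=G-u(I-X)-vX$, and let $t=u/v-1$.
Then $\Delta_X(I+tX)=G(I+tX)-uI$, so
\begin{equation}\label{inter}
S\,\Delta_N\,(I+tN)=\Delta_{\tilde N}\,(I+t\tilde N)\,S.
\end{equation}
Moreover,
\begin{equation}\label{dets}
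\det(I+tN)=\det(I+t\tilde N)=\left(\frac uv\right)^h,\qquad
\det S=\left(\frac{u(u+v)}{2v^2}\right)^h.
\end{equation}
Hence $F=\det\Delta_N=\det\Delta_{\tilde N}$. The entries of $G$, $N$
and $\tilde N$ lie in $K$, $\mathcal M_+$ and $\mathcal M_-$,
respectively. By (\ref{liou}), $F$ has coefficients in $K$.

\paragraph{Step 2.}
Smoothness is a Zariski open condition on the coefficients of $F$. It
holds over $K$ whenever it holds at $w=1$, and the coefficients at $w=1$
depend continuously on $H$. So it suffices to find one constant
$H\in\mathcal H$ with a smooth curve. Consider the constant matrices
\[
H=\begin{bmatrix}H_{11}&Y^*H_{22}\\H_{22}Y&H_{22}\end{bmatrix},\qquad
H_{11}<0<H_{22},\qquad EY=-YE.
\]
For these, $Q_H=0$ and $N=\diag(0,I_h)$, so
\begin{equation}\label{const}
F=\det(J^\dagger-\Lambda),\qquad
\Lambda=\diag(uI_\ell,-uI_\ell,vI_\ell,-vI_\ell).
\end{equation}
At $H^\circ=\diag(-I_h,I_h)$, the tangent space of this family contains
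every Hermitian $X$ which anticommutes with $J$. The derivative of
$J^\dagger=H^{-1}JH$ in such a direction is $2H^\circ JX$. Over
$\mathbb C$, these derivatives span all matrices anticommuting with $J$,
which form the tangent space at $J$ to its conjugacy class. The class is
irreducible, so the matrices $J^\dagger$ arising from our family are
Zariski dense in it. It remains to find one matrix conjugate to $J$
which gives a smooth curve when used as $J^\dagger$ in (\ref{const}).

\paragraph{Step 3.}
The conjugates of $J$ are the matrices $I-2AB$, where $A$ is
$2h$-by-$h$ and $BA=I_h$. Use the coordinates $x=(1+u)/(1-u)$ and
$y=(1+v)/(1-v)$, and put
\[
\Xi=(I+\Lambda)(I-\Lambda)^{-1}
=\diag(xI_\ell,x^{-1}I_\ell,yI_\ell,y^{-1}I_\ell).
\]
Since $\det(I-\Lambda-2AB)=\det(I-\Lambda)\det(-B\Xi A)$, the curve is
given by the polynomial $x^\ell y^\ell\det(B\Xi A)$ of bidegree $(h,h)$.
Replacing $B$ by $(BA)^{-1}B$ only rescales this polynomial, so it is
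enough that $BA$ be invertible.

Choose $A$ with no vanishing maximal minor. The maximal minors of
$\Xi A$, multiplied by $x^\ell y^\ell$, are monomials of degree at most
$h$ in each variable. They include non-zero multiples of
$1,x^h,y^h,x^hy^h$. As forms of bidegree $(h,h)$ they have no common
zero, and so they define a holomorphic map from
$\mathbb P^1\times\mathbb P^1$ to the Grassmannian of $h$-planes.
By the Cauchy--Binet formula, a local equation of the curve is
$\det(B\tilde A(x,y))=0$, where $\tilde A$ is a local frame of this map.

As $\tilde A$ has full column rank, $(B,x,y)\mapsto B\tilde A(x,y)$ is a
submersion. By Sard's theorem, for almost every $B$ the map
$(x,y)\mapsto B\tilde A(x,y)$ is transversal to the matrices of each
fixed rank. It therefore misses those of corank at least two, which have
codimension at least four. At corank one the determinant has non-zero
differential, and transversality makes the curve smooth.

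\subsection{Proof of Lemma~\ref{jac}}
Let $\mathcal U$ be an algebraic closure of $\mathcal M$, and let
$\bar K\subset\mathcal U$ be the algebraic closure of $K$. The derivation
$d/dw$ extends uniquely to $\mathcal U$. The smooth curve $\mathcal C$
is geometrically connected, of genus $g=(h-1)^2$. The diagonal $u=v$
cuts out on it the divisor $Z$ of degree $2h$ given by $\det(G-uI)=0$.
On $Z$ we have $u\ne0,\infty$.

We use three standard facts. A {\sl vector group} is a power of the
additive group.
\begin{itemize}
\item[(i)] The generalized Jacobian $\mathcal G$ of $(\mathcal C,Z)$ is a
commutative algebraic group over $K$. It is an extension of an abelian
variety of dimension $g$ by a connected affine group of dimension
$2h-1$. The elements of $\mathcal G(\mathcal U)$ are the isomorphism
classes of degree zero line bundles with a trivialization over $Z$,
compatibly with the action of $\mathrm{Aut}(\mathcal U/K)$. In
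particular, each degree zero divisor disjoint from $Z$ has a class in
$\mathcal G$ \cite[Ch.~V]{Ser}.
\item[(ii)] For each $i\ge0$, the prolongation $\mathcal G_i$ is a
commutative algebraic group over $K$, and an extension of $\mathcal G$ by
a vector group. There is a homomorphism
$\nabla:\mathcal G(\mathcal U)\to\mathcal G_i(\mathcal U)$, given in
affine charts over $K$ by $x\mapsto(x,x',\dots,x^{(i)})$ \cite{Bui,MS}.
\item[(iii)] In characteristic zero, a connected commutative affine group
is the product of a torus and a vector group. Every extension of a
$g$-dimensional abelian variety by a vector group is a push-out of the
universal such extension, which has dimension $2g$
\cite[Ch.~III, VII]{Ser}.
\end{itemize}

\paragraph{Step 1.}
Call $X$ {\sl admissible} if it is a $2h$-by-$2h$ idempotent of rank $h$
over $\mathcal U$ with $\det\Delta_X=F$. Both $N$ and $\tilde N$ are
admissible. The matrix $\Delta_X$ acts as $G-uI$ on $\ker X$ and as
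$G-vI$ on $\im X$. It defines an exact sequence on
$\mathbb P^1\times\mathbb P^1$,
\[
0\to\big(\ker X\otimes\mathcal O(-1,0)\big)\oplus
\big(\im X\otimes\mathcal O(0,-1)\big)
\to\mathcal O^{2h}\to\mathcal L_X\to0.
\]
Since $\mathcal C$ is smooth, the first map has corank one at every
point of $\mathcal C$, and $\mathcal L_X$ is a line bundle on
$\mathcal C$. The sheaves $\mathcal O(-1,0)$ and $\mathcal O(0,-1)$ have
no cohomology. Hence the space of global sections of $\mathcal L_X$ is
$\mathcal U^{2h}$, and $\deg\mathcal L_X=2h+g-1=h^2$.

The restriction of $\mathcal L_X$ to $Z$ is
$\mathcal E=\mathrm{coker}(G-uI)$, which is defined over $K$ and does
not depend on $X$. Fix trivializations over $K$ of $\mathcal E$ and of
$\mathcal O(1,0)$ on the finite scheme $Z$. The bundle
$\mathcal L_X\otimes\mathcal O(-h,0)$ has degree zero, so it now defines
a point $\xi(X)\in\mathcal G(\mathcal U)$. The map $\xi$ commutes with
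$\mathrm{Aut}(\mathcal U/K)$. In particular,
$\xi(N)\in\mathcal G(\mathcal M_+)$ and
$\xi(\tilde N)\in\mathcal G(\mathcal M_-)$.

\paragraph{Step 2.}
The map $\xi$ is injective. Indeed, if $\xi(X_1)=\xi(X_2)$, there is an
isomorphism $\mathcal L_{X_1}\to\mathcal L_{X_2}$ which restricts to the
identity of $\mathcal E$. Restriction of global sections to $Z$ is the
bijection
\[
\mathcal U^{2h}\to\mathcal U[u]^{2h}/(G-uI)\,\mathcal U[u]^{2h}.
\]
So the isomorphism is the identity on $\mathcal U^{2h}$, and the two maps
$\mathcal O^{2h}\to\mathcal L_{X_i}$ have the same kernel $\mathcal K$.
The global sections of $\mathcal K(1,0)$ are the vectors $(G-uI)x$ with
$x\in\ker X_i$. Their coefficients of $u$ show that
$\ker X_1=\ker X_2$. In the same way, $\mathcal K(0,1)$ gives
$\im X_1=\im X_2$.

Thus every automorphism of $\mathcal U$ over $K$ which fixes $\xi(N)$
also fixes $N$. It follows that the entries of $N$ belong to the field
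$K(\xi(N))$ generated by the coordinates of $\xi(N)$.

\paragraph{Step 3.}
Let $\Sigma\subset\mathcal C(\bar K)$ consist of the points where
$u\in\{0,\infty\}$, or $v\in\{0,\infty\}$, or $u+v=0$. This set is Galois
invariant, is disjoint from $Z$, and has at most $6h$ elements.
By (\ref{inter}) and (\ref{dets}), $S$ induces an isomorphism
$\mathcal L_N\to\mathcal L_{\tilde N}$ away from $\Sigma$. On $Z$ we
have $t=0$ and $S=I$. Hence $\xi(\tilde N)-\xi(N)$ is the class of a
divisor $\sum_{\sigma\in\Sigma}n_\sigma\sigma$ with $\sum n_\sigma=0$.

Let $e_\sigma\in\mathcal G(\bar K)$ be the class of $h\sigma$ minus the
degree $h$ divisor cut out by $u=0$. We have obtained the additive jump
relation
\begin{equation}\label{jump}
h\left(\xi(\tilde N)-\xi(N)\right)=\sum_{\sigma\in\Sigma}n_\sigma e_\sigma.
\end{equation}

\paragraph{Step 4.}
Fix $i\ge0$. By (i)--(iii), the maximal torus of $\mathcal G_i$ has
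dimension at most $2h-1$, and the quotient by it is an extension of a
$g$-dimensional abelian variety by a vector group. Dividing further by
the image of the universal extension leaves a vector group. So there is
a homomorphism $\psi$ over $K$ from $\mathcal G_i$ to a vector group with
\begin{equation}\label{ker}
\dim\ker\psi\le2g+2h-1.
\end{equation}

Let $\phi:\mathcal G(\mathcal U)\to\mathcal U$ be a coordinate of
$\psi\circ\nabla$. It is additive and maps $\mathcal G(\mathcal M_\pm)$
into $\mathcal M_\pm$. The function $\sigma\mapsto\phi(e_\sigma)$ is
Galois equivariant, because automorphisms of $\bar K$ over $K$ commute
with $d/dw$. The equivariant functions $\eta:\Sigma\to\bar K$ form a
$K$-vector space of dimension $|\Sigma|$. Let $\mathcal W$ be its image
under $\eta\mapsto\sum n_\sigma\eta(\sigma)$, so that
$\dim_K\mathcal W\le6h$. Applying $\phi$ to (\ref{jump}) shows that
\[
\phi(\xi(N))\in\mathcal W_+:=\mathcal M_+\cap(\mathcal W+\mathcal M_-).
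\]
By (\ref{liou}), $\mathcal W_+/K$ embeds in
$(\mathcal W+\mathcal M_-)/\mathcal M_-$, which has dimension at most
$6h$. The space $\mathcal W_+$ does not depend on $\phi$. Therefore the
coordinates of $\psi(\nabla\xi(N))$ generate a field of transcendence
degree at most $6h$ over $K$.

By (\ref{ker}), the transcendence degree of $K(\nabla\xi(N))$ is at most
\[
6h+2g+2h-1=2h^2+4h+1=8\ell^2+8\ell+1.
\]
By Step 2, this field contains the entries of $N$ and their first $i$
derivatives. The bound does not depend on $i$, so it bounds $\delta(N)$.
Finally, $Q_H=N_{12}N_{22}^{-1}$, where $N_{22}=I-Y_0Q_H$ equals $I$ at
$w=0$. Hence $\delta(Q_H)\le\delta(N)$.

\subsection{Proof of Theorem~\ref{two}}

\paragraph{Step 1.}
We may take $\ell$ to be the largest block dimension, and assume that
both blocks are $\ell$-by-$\ell$. To arrange this, enlarge the blocks
and order the rows and columns so that the original $Q$ is the upper
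left submatrix. Replace the data by $\diag(L_0,0)$, $\diag(L_1,I)$ and
$\diag(L_2,I)$, which preserves (\ref{wp}). The new cost is at least the
original cost of the submatrix, with equality when the added entries
vanish. So the submatrix of an optimal enlarged model is optimal, and
the submatrix of a model with cost below $\gamma$ has cost below
$\gamma$.

\paragraph{Step 2.}
Let $\gamma>\gamma_*$. Some polynomial $Q$ has cost less than $\gamma$:
take $Q^\circ$ of cost less than $\gamma$, and approximate
$Q^\circ(\lambda w)$, for $\lambda<1$ close to $1$, by a Taylor
polynomial. In particular, $\gamma^2|z|^2-|L_0z|^2$ is positive definite
on $\ker L_2(w)$ for all $w\in\mathbb T$. We can therefore define $H(w)$
on $\mathbb T$ by
\[
\begin{bmatrix}x\\y\end{bmatrix}^*H\begin{bmatrix}x\\y\end{bmatrix}
=\min\left\{\gamma^2|z|^2-|L_0z+L_1x|^2:~L_2z=y\right\}.
\]
Taking $y=0$ and $z=0$ gives $H_{11}\le-L_1^*L_1<0$. Taking $x=Qy$ shows
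that $M(w)>0$ exactly when $L_0+L_1QL_2$ has norm less than $\gamma$
at $w$.

The Lagrange equations of this minimization are non-singular on
$\mathbb T$. By Cramer's rule, $H$ is rational and real symmetric, has
no poles on $\mathbb T$, and has degree bounded in terms of the
dimensions and orders of the data. Multiply $H$ by the squared modulus
of a common denominator of its entries. Then $H\in\mathcal H$, for a
value of $\nu$ which depends only on those dimensions and orders.
Put $Q_\gamma=Q_H$. Its cost is less than $\gamma$, and it is real
symmetric by the uniqueness in Lemma~\ref{central}.

\paragraph{Step 3.}
The set $\mathcal H$ is connected. Indeed, adding $\diag(0,\tau I)$ with
$\tau\ge0$ keeps $H$ in $\mathcal H$, and for large $\tau$ brings it into
the convex subset $\{H_{11}<0<H_{22}\}$.

Fix a list $y_0,\dots,y_r$ in which each member is a specified entry of
$Q$, or a derivative of specified order of such an entry. Let
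$\mathcal H(D)$ be the set of $H\in\mathcal H$ for which the monomials of
degree at most $D$ in $w,y_0,\dots,y_r$, evaluated on $Q_H$, are linearly
dependent over $\mathbb C$. This is the zero set of their Gram
determinant in $L^2(\{|w|=1/2\})$, which is real analytic on
$\mathcal H$ by Lemma~\ref{central}.

By Lemmas~\ref{lax} and~\ref{jac}, the closed sets $\mathcal H(D)$,
$D=1,2,\dots$, cover $\mathcal H_0$. By Baire's theorem one of them has
an interior point. Since $\mathcal H$ is connected, that set is all of
$\mathcal H$. The corresponding $D$ depends only on $\ell$, $\nu$ and
the list.

\paragraph{Step 4.}
By (\ref{wp}), the functions $Q_\gamma$ stay bounded as
$\gamma\downarrow\gamma_*$. Along some sequence they converge, with all
derivatives, uniformly on compact subsets of $\mathbb D$. The limit $Q_*$
is real symmetric and block diagonal, and has cost at most $\gamma_*$,
so it is optimal. For each list, the Gram determinant from Step~3
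vanishes on every $Q_\gamma$, and hence on $Q_*$. This proves (a) for
$Q_\gamma$ and $Q_*$.

The finitely many lists $q,q',\dots,q^{(r)}$, where $q$ is an entry,
give (b). The polynomial can be taken real because $q$ is real on
$(-1,1)$.

For (c), take an equation of least order, and then of least degree, for
an entry. Differentiating it expresses all higher derivatives of the
entry rationally through those which occur in it. Hence the field
generated over $K$ by all entries and their derivatives is finitely
generated. By (a) and the primitive element theorem, it has generators
$x_1,\dots,x_{r+1}$. It contains their derivatives and the entries of
the model, which is (c).

\subsection{Proof of Theorem~\ref{three}}
Put $a(w)=2+w$ and $\omega=e^{2\pi j/3}$, and let $R$ be the cyclic
permutation matrix for which $L_0=aR+5wI$. The matrices $L_0+L_1Q$ are
exactly
\[
T=aR+\diag(g_1,g_2,g_3),\qquad
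g_i\in\mathbf H^\infty,\quad g_i(0)=0,\quad g_i'(0)=5.
\]
The matrix $R$ is unitary with eigenvalues $1,\omega,\omega^2$, and its
eigenvectors have no zero entries. Thus $a(w)R+zI$ has norm at most
$\gamma$ exactly when $z$ belongs to
\[
\Omega_\gamma(w)=\left\{z\in\mathbb C:~|z+\omega^ia(w)|\le\gamma,~
i=0,1,2\right\}.
\]

\paragraph{Step 1.}
We construct the candidate optimum. For $5\le\gamma\le8$, write the
boundary of $\Omega_\gamma(e^{j\theta})$ as
$\rho_\gamma(\theta,\varphi)e^{j\varphi}$. Then
$\gamma-3\le\rho_\gamma\le\gamma$. The disc $|z+c|\le\gamma$, with
$|c|\le3$, has radial function
\[
\rho=\sqrt{\gamma^2-|c|^2\sin^2\beta}-|c|\cos\beta,\qquad
\beta=\varphi-\arg c,
\]
and
\[
\left|\frac{\partial\log\rho}{\partial\varphi}\right|
=\frac{|c\sin\beta|}{\sqrt{\gamma^2-|c|^2\sin^2\beta}}\le\frac34.
\]
So $\log\rho_\gamma$, a minimum of three such logarithms, is
$\frac34$-Lipschitz in $\varphi$. It is also Lipschitz in
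$(\theta,\gamma)$.

Let $\tilde x$ be the zero mean harmonic conjugate of a real function
$x\in L^2(\mathbb T)$. The right side of Theodorsen's equation
\[
x(\theta)=\log\rho_\gamma\left(\theta,\theta+\tilde x(\theta)\right)
\]
is a contraction in $L^2$. The solution is therefore unique and
continuous in $\gamma$. It is even, since
$\rho_\gamma(-\theta,-\varphi)=\rho_\gamma(\theta,\varphi)$.
Comparing the equation with its translate gives
$\|x(\cdot+\tau)-x\|_2=O(|\tau|)$. Hence $x$ and $\tilde x$ have
derivatives in $L^2$ and are continuous.

Consequently $f=w\exp(x+j\tilde x)$ extends to an element of $\mathbf A$
whose only zero is a simple one at $w=0$. It satisfies
$f(w)\in\partial\Omega_\gamma(w)$ on $\mathbb T$, and
$f'(0)=\exp\int x\in[\gamma-3,\gamma]$. By continuity we can fix
$\gamma\in[5,8]$ so that $f'(0)=5$. Then $T=aR+fI$ is of the required
form, and $\|T\|_\infty=\gamma$.

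\paragraph{Step 2.}
Suppose that some $T$ of the required form has $\|T\|_\infty\le\gamma$.
The average of the three matrices $R^iTR^{-i}$ is $aR+gI$, where
$g=(g_1+g_2+g_3)/3$. So $|g+\omega^ia|\le\gamma$ in $\mathbb D$.
For $0\le\lambda<1$ put $g_\lambda(w)=\lambda g(\lambda w)$.
On $\mathbb T$,
\[
|g_\lambda+\omega^ia|\le\lambda\gamma+\lambda(1-\lambda)+3(1-\lambda)<\gamma,
\]
so $f-g_\lambda$ does not vanish there. By the argument principle and
continuity in $\lambda$, the function $f-g_\lambda$ has exactly one zero
in $\mathbb D$, and $(f-g_\lambda)/w$ has none. The limit $(f-g)/w$ as
$\lambda\to1$ vanishes at $w=0$. By Hurwitz's theorem, $g=f$.

For almost every $w\in\mathbb T$, choose a unit eigenvector $e$ of $R$
with $|(aR+fI)e|=\gamma$. The three vectors $R^iTR^{-i}e$ have length at
most $\gamma$, and their average has length $\gamma$, so they coincide.
Thus $Te=(aR+fI)e$, which gives $g_1=g_2=g_3=f$.

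Hence $\gamma_*=\gamma$, and the unique optimal model is $q_*I$ with
$q_*=(f-5w)/w^2\in\mathbf A$. It remains to prove that $f$ is
hypertranscendental.

\paragraph{Step 3.}
The function $f/a$ has winding number one on $\mathbb T$. So for each
$i$ there is an open arc on which $|\arg(f/(\omega^ia))|<\pi/3$. On this
arc $|f+\omega^ia|$ is the largest of the three moduli, and therefore
\[
(f+\omega^ia)(f^*+\omega^{-i}a^*)=\gamma^2.
\]
With matrices acting by linear fractional transformations, this reads
\[
f=M_i\cdot f^*,\qquad
M_i=\begin{bmatrix}-\omega^ia&\gamma^2-aa^*\\1&\omega^{-i}a^*\end{bmatrix},
\qquad\det M_i=-\gamma^2.
\]
By Morera's theorem, $f$ continues outward across the $i$-th arc as
$M_i\cdot f^*$, and $f^*$ continues inward across it as
$M_i^{-1}\cdot f$.

Let $\Gamma\subset SL_2(\mathbb C[w,w^{-1}])$ be generated by
$A_1=M_1M_0^{-1}$ and $A_2=M_2M_0^{-1}$. Leaving and re-entering the disc
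repeatedly, we see that $A\cdot f$ is a meromorphic continuation of $f$
for every $A\in\Gamma$. Any equation (\ref{ade}) satisfied by $f$ is
thus satisfied by all the functions $A\cdot f$.

\paragraph{Step 4.}
Fix a non-real $w_0\in\mathbb D$. Direct multiplication gives
\begin{equation}\label{trace}
\tr A_1=\tr A_2=2-\frac{3aa^*}{\gamma^2},\qquad aa^*=5+2w+\frac2w.
\end{equation}
At $w_0$ this trace is not real, and its derivative is not zero.

The matrices $A_1(w_0)$ and $A_2(w_0)$ have no common fixed point in
$\mathbb P^1$. Otherwise there would be points $y,z$ with $M_i\cdot y=z$
for $i=0,1,2$. Neither can be infinite, because the three points
$M_i\cdot\infty$ are distinct, and so are the three points
$M_i^{-1}\cdot\infty$. For finite $y,z$, the equations
$(z+\omega^ia)(y+\omega^{-i}a^*)=\gamma^2$ force $ay=a^*z=0$ and
$aa^*=\gamma^2$. This is impossible, as $aa^*$ is not real at $w_0$.

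A proper algebraic subgroup of $SL_2(\mathbb C)$ is finite, or preserves
a point or a pair of points in $\mathbb P^1$. A matrix with non-real
trace has infinite order and cannot exchange two points. Hence the values
of $\Gamma$ at $w_0$ are Zariski dense in $SL_2(\mathbb C)$.

\paragraph{Step 5.}
Let $\mathcal R_n=\mathbb C[\epsilon]/(\epsilon^{n+1})$, and regard
$SL_2(\mathcal R_n)$ as a complex algebraic group. Let $\Gamma_n$ be the
Zariski closure in it of $\{A(w_0+\epsilon):A\in\Gamma\}$. We claim that
$\Gamma_n=SL_2(\mathcal R_n)$. For $n=0$ this is Step~4.

For $n=1$, the kernel of the surjection $\Gamma_1\to SL_2(\mathbb C)$ is
an invariant subspace of $\mathfrak{sl}_2$, so it is zero or all of
$\mathfrak{sl}_2$. If it were zero, conjugacy of Levi subgroups would
make $\Gamma_1$ conjugate to the group of constant matrices. The traces
of its elements would then have no $\epsilon$ term, contrary to
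(\ref{trace}). So the claim holds for $n=1$.

For $n>1$, it follows that the Lie algebra of $\Gamma_n$ contains
elements $X+O(\epsilon)$ and $\epsilon X+O(\epsilon^2)$ for every
$X\in\mathfrak{sl}_2$. Since
$[\mathfrak{sl}_2,\mathfrak{sl}_2]=\mathfrak{sl}_2$, repeated brackets
give $\epsilon^iX+O(\epsilon^{i+1})$ for all $i\le n$. The group
$SL_2(\mathcal R_n)$ is connected, so the claim follows.

\paragraph{Step 6.}
Suppose that $P(w,f,\dots,f^{(n)})\equiv0$ with $P\ne0$. Choose a
non-real $w_0\in\mathbb D$ for which the polynomial $P(w_0,\cdot)$ is not
zero. For $A\in SL_2(\mathcal R_n)$, evaluate $P(w_0,\cdot)$ on the
$n$-jet of $A\cdot f$ at $w_0$. This is a regular function of $A$ on the
Zariski open set where $(A\cdot f)(w_0)\ne\infty$. By Step~3 it vanishes
at the points of this set which come from $\Gamma$, so by Step~5 it
vanishes identically. But the matrices
$\left[\begin{smallmatrix}1&b\\0&1\end{smallmatrix}\right]$,
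$b\in\mathcal R_n$, carry the jet of $f$ to an arbitrary jet. Hence
$P(w_0,\cdot)=0$, a contradiction.

\subsection{Proofs of Corollaries~\ref{class} and~\ref{multi}}
The positive assertions of Corollary~\ref{class} are the classical
result for $s=1$, recalled in \cite{Meg}, and Theorem~\ref{two}.
For the negative assertions we use Theorem~\ref{three} and
\cite[Theorem~1]{Meg}. After an exchange of rows, the latter says that
the diagonal problem with
\[
L_0=\begin{bmatrix}w/2&1\\1&w/2\end{bmatrix},\qquad L_1=w^2I,\qquad L_2=I
\]
has no rational optimal solution. To place either example in a larger
structure, select one row and one column from each of two, respectively
three, blocks. Put its $L_0$ in the selected submatrix and zeros
elsewhere, and take $L_1=w^2I_m$ and $L_2=I_k$. The optimal cost is
unchanged, and the selected submatrix of any optimal model is optimal
for the example.

For Corollary~\ref{multi}, let
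$U_n=2^{-1/2}\left[\begin{smallmatrix}I_n&I_n\\I_n&-I_n\end{smallmatrix}\right]$,
and apply Theorem~\ref{two} to
\[
L_0=\diag(L_0^1,L_0^2),\qquad L_1=\diag(L_1^1,L_1^2)U_m,\qquad
L_2=U_k\diag(L_2^1,L_2^2).
\]
The diagonal blocks of $L_0+L_1\diag(Q_1,Q_2)L_2$ are
$L_0^i+L_1^iQL_2^i$ with $Q=(Q_1+Q_2)/2$, and the off-diagonal blocks
vanish when $Q_1=Q_2$. So the two problems have the same optimal cost,
and the average of the two blocks of $Q_*$ has the required properties.

\end{document}
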